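\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ts}{T_{\mathrm{sat}}}

\begin{document}

\title{On the Best Mobility Model for Buffer-Limited Two-Hop Relay MANETs: The Role of Short Traffic Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known capacity formula for two-hop relaying in a buffer-limited mobile ad hoc network (MANET) has been stated for all mobility models with independent, identically distributed, stationary ergodic trajectories and uniform locations, and for all source-destination permutations. This paper asks how much the best such mobility model can achieve, and finds that the answer is governed by the short cycles of the permutation. We consider a cell-partitioned MANET with $n$ nodes, constant density, local scheduling, and the standard two-hop relay scheme with a shared relay buffer of size $1\le B_r\le n$. If $n_k$ nodes lie on cycles of length $k$, we prove that the best throughput capacity without feedback is $(B_r/n)\max\{1,\max_k(n_k/B_r)^{1/k}\}$, up to factors polylogarithmic in $n$. With buffer-full feedback, the same holds for the saturation throughput. This order equals $(B_r/n)^{1-1/k}$ when all cycles have length $k$. In particular, up to polylogarithmic factors, one mobility model gives saturation throughput $\sqrt{B_r/n}$ to paired traffic, while none gives more than $B_r/n$ to traffic forming a single cycle.
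\end{abstract}

\section{Introduction}
A mobile ad hoc network (MANET) uses the motion of its nodes to carry data, which makes it useful where infrastructure is missing. The motion is seldom known accurately in advance, so it is important to know which performance predictions depend on it. The available studies of this issue fall into two groups, according to whether buffers are unlimited or limited.

For unlimited buffers, Grossglauser and Tse \cite{GT} showed that two-hop relaying achieves constant per flow throughput when trajectories are independent, stationary, ergodic and uniform. Neely and Modiano \cite{NM} found the exact capacity of cell-partitioned networks. Urgaonkar and Neely \cite{UN} later treated general Markovian mobility, where the capacity depends on the motion only through its stationary distribution. The details of the motion affect delay instead \cite{EMPS}. Garetto and Leonardi \cite{GL} showed that nodes tied to home points permit better delay-throughput tradeoffs, provided that relays are selected by their home points.

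For relay buffers of size $B_r$, Herdtner and Chong \cite{HC} obtained the upper bound $O(\sqrt{B_r/n})$ on the per flow throughput of $n$ nodes. Exact expressions for two-hop relaying with a shared relay buffer were then derived in \cite{L1,L2}. Liu, Xu, Shen, Jiang and Taleb \cite{LXSJT} added a limited source buffer, compared operation without and with feedback, and gave the capacity formula
\begin{equation}
p_{sd}+p_{sr}\frac{B_r}{n-2+B_r}. \label{eq:known}
\end{equation}
Here $p_{sd}$ and $p_{sr}$ are the probabilities of a Source-to-Destination and a Source-to-Relay opportunity. They state (\ref{eq:known}) for every ``uniform type'' mobility model and every derangement of sources to destinations, and support it by simulations of i.i.d.\ and random walk mobility.

\subsection{Motivation}
For $B_r\le n$, formula (\ref{eq:known}) has order $B_r/n$, which can be far below the bound of \cite{HC}. Its derivation treats successive slots as independent. It is easy to see that slow motion can lower the throughput. It is much less clear whether any motion can raise it substantially, since the trajectories are independent of the traffic and a relay accepts whichever packet comes first.

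We therefore ask how large the throughput of this scheme can be over all uniform type mobility models, and whether the derangement matters. The two examples of traffic in \cite{LXSJT}, disjoint pairs and a single cycle, turn out to lie at opposite extremes. We know of no earlier result relating the throughput scaling of a buffer-limited MANET to the cycle lengths of its traffic.

\subsection{Our Contributions}
Let $n_k$ be the number of nodes on cycles of length $k$ in the derangement, and define the \emph{cycle gain}
\begin{equation}
G=\max\Big\{1,\ \max_{k\ge2}\,(n_k/B_r)^{1/k}\Big\}. \label{eq:G}
\end{equation}
We prove the following for the scheme of \cite{LXSJT} in a cell-partitioned MANET with local scheduling, constant density and $1\le B_r\le n$.

\begin{itemize}
\item Without feedback, every uniform type mobility model has throughput capacity $O(B_rG\ln^3n/n)$. With feedback, this bound holds in saturation, and it holds with one more logarithm at every fixed packet generating rate. For traffic without $2$-cycles and $B_r\le n^{1-\epsilon}$, it improves the order of \cite{HC} by a power of $n$ for this scheme.

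\item Some uniform type mobility model has saturation throughput $\Omega(B_rG/(n\ln n))$, without or with feedback. The upper bound is thus tight up to polylogarithmic factors for every derangement, and (\ref{eq:known}) can be too small by a power of $n$.

\item The infimum of the capacity over the same class is $p_{sd}$. We apply these results to traffic with equal cycles, mixed cycles and random cycles.
\end{itemize}

Section~\ref{sec:pre} describes the model, and Section~\ref{sec:buf} studies the relay buffer. Section~\ref{sec:perf} derives the throughput bounds, Section~\ref{sec:case} presents case studies, and Section~\ref{sec:con} concludes. The lemmas are proved in the appendices.

\section{Preliminaries}\label{sec:pre}
This section recalls the model of \cite{LXSJT}, with its local scheduling MAC, and defines the metrics.

\subsection{System Models}
\emph{Network Model}: Time is slotted, and $n$ nodes move among $M=m^2$ cells. The density $d=n/M$ lies in a fixed compact subinterval of $(0,\infty)$. Throughout, $n$ is sufficiently large. This threshold and the constants in our bounds depend only on that interval, unless stated otherwise. A mobility model is of \emph{uniform type} if the trajectories are independent and identically distributed, and each is stationary and ergodic with a uniformly distributed location.

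\emph{Traffic Model}: Node $i$ sends to node $\varphi(i)$, where $\varphi$ is a derangement. In each slot every node independently generates a packet with probability $\lambda\in(0,1]$, after the transmissions of that slot.

\subsection{Buffer Constraint and Two-Hop Relay Routing}
A node keeps its own packets in a source buffer of size $B_s\ge1$, and drops a new packet if this buffer is full. Packets of other flows wait in relay queues, one per destination, which share a relay buffer of size $1\le B_r\le n$. All buffers start empty.

In each slot, every cell with at least two nodes draws a transmitter and a distinct receiver uniformly at random. It also draws one of the following \emph{nominal operations}, with equal probability.
\begin{itemize}
\item \textbf{Source-to-Relay}: The transmitter sends a packet from its source buffer, if it has one. If the relay buffer of the receiver is full, the packet is lost in the scenario \emph{without feedback}, and stays at its source in the scenario \emph{with feedback}.
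\item \textbf{Relay-to-Destination}: The transmitter sends a relay packet destined for the receiver, if it has one.
\end{itemize}
If the transmitter's own destination is in the cell, the nominal operation is \emph{overridden}. The transmitter then sends a source packet, if it has one, to that destination (\textbf{Source-to-Destination}).

The probabilities $p_{sd}$, $p_{sr}$ and $p_{rd}$ that a given node executes each of the three operations are the same for all uniform type models. They satisfy $p_{sd}\le1/M$ and $p_{sr}=p_{rd}=\Theta(1)$.

\subsection{Performance Metrics}
Let $N(t)$ be the number of packets delivered in the first $t$ slots.

\textbf{Throughput}: $T=\limsup_{t\to\infty}\E N(t)/(nt)$. This is an average over the $n$ flows. Our lower bounds also hold for the lower limit.

\textbf{Throughput Capacity}: $T_c=\sup_{\lambda\in(0,1]}T$.

\textbf{Saturation Throughput}: $\Ts$ is the value of $T$ at $\lambda=1$, the rate at which (\ref{eq:known}) is evaluated in \cite{LXSJT}. Every source then begins each slot after the first with a packet. Hence $\Ts$ depends neither on $B_s$ nor on feedback.

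\section{Buffer Occupancy Process Analysis}\label{sec:buf}
In this section we study the buffer of a tagged relay $r$. We first bound how quickly it can turn over under any mobility model. We then construct a model under which it turns over almost that quickly.

\subsection{Analysis under an Arbitrary Mobility Model}
Set $h=\lceil\log_2n\rceil$, $\Lambda=2(1+\ln n)$ and
\begin{equation}
\kappa=\begin{cases}1,&\text{without feedback},\\ 1+2h(1-\lambda)/\lambda,&\text{with feedback}.\end{cases} \label{eq:kappa}
\end{equation}

A \emph{call} for $v$ at relay $r$ is a nominal Relay-to-Destination operation from $r$ to $v$. An \emph{offer} from $s$ at relay $r$ is a nominal Source-to-Relay operation from $s$ to $r$. Without feedback, we count the latter as an offer only if the \emph{reference queue} of $s$ is nonempty. This auxiliary queue has the same size and arrivals as the source buffer of $s$, and is served exactly at the nominal Source-to-Relay operations of $s$.

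The calls and offers together form the \emph{schedule}. A relay has at most one such event per slot, and the schedule does not depend on $\varphi$.

An event is \emph{used} if it changes the relay buffer. It is \emph{void} if it is overridden, or if it is an offer from a node whose source buffer is empty. Thus a nonvoid offer is used exactly when the relay buffer is not full, and a nonvoid call for $v$ is used exactly when the queue for $v$ is nonempty. Give each void call the \emph{charge} $1$ and each void offer the charge $1/\kappa$.

\begin{lemma}\label{lem:void}
Relay buffers change only at calls and offers. The total charge $Z(t)$ at all relays in the first $t$ slots satisfies
\[
\E Z(t)\le\frac{2nt}{M}+\frac{\E N(t)}{2h}+n\Big(B_r+\frac1\lambda\Big).
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:void}.\end{IEEEproof}

Now fix $r$ and a window of $w$ consecutive slots, and consider only the events at $r$ in this window. Let $U$ be the number of used calls and $Z$ the total charge. For a call $e$ for $v$ and an offer $f$, in either time order, define two ranks:
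\begin{itemize}
\item $\rho(e,f)$ is the number of offers between $e$ and $f$, including $f$;
\item $\rho(f,e)$ is the number of calls for $v$ between $f$ and $e$, including $e$.
\end{itemize}
The next lemma describes the turnover of the buffer by a nearly doubly stochastic matrix whose entries are controlled by these ranks.

\begin{lemma}\label{lem:matrix}
On every sample path there is a nonnegative matrix $P$, indexed by the events, with the following properties. Its nonzero entries join a used call to a used offer or a used offer to a used call.
\begin{enumerate}
\item All row and column sums are at most $1$. The deficits (one minus the row sum) of the used events add up to at most $B_r+Z$.
\item If $e$ is a call for $v$ and $f$ is an offer from $s$, then
\[
P(e,f)\le\frac{\kappa}{\rho(e,f)},\qquad P(f,e)\le\frac{\mathbf 1\{\varphi(s)=v\}}{\rho(f,e)}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:matrix}.\end{IEEEproof}

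The nodes are exchangeable. Hence $\E N(t)$ is unchanged if $\varphi$ is replaced by $\psi=\sigma^{-1}\varphi\sigma$, where $\sigma$ is a uniform permutation independent of all other randomness. The buffer content at the start of a window can depend strongly on $\psi$. However, the ranks do not, which leads to the following estimate.

\begin{lemma}\label{lem:window}
Under the traffic $\psi$, if $1\le w\le n/(4\kappa\Lambda^2G)$, then
\[
\E U\le4hB_r+h\,\E Z .
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:window}.\end{IEEEproof}

\subsection{Analysis under a Ferry Mobility Model}
A relay that stays alone with node $j$ can deliver a packet to $j$ and refill the vacant place with a packet for $\varphi(j)$. The place therefore follows a cycle of $\varphi$. Suppose that the relay meets a random fraction $1/q$ of the nodes frequently. About $n_k/q^k$ nodes lie on $k$-cycles contained in this set, and this number is at least $B_r$ when $q\le(n_k/B_r)^{1/k}$. This suggests (\ref{eq:G}).

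To realize the gain, the motion must also clear all other packets from the buffer without disturbing those on such cycles. Our construction does so by separating the two kinds of meetings in space. It borrows touring nodes from message ferrying \cite{ZAZ} and home points from models such as \cite{GL}, but the routing scheme is unaware of both.

Let
\begin{equation}
L=2\lceil200\ln n\rceil,\qquad q=\lfloor e^{-d}G/12\rfloor, \label{eq:Lq}
\end{equation}
and assume in this subsection that $q\ge L$. Put
\[
A=\Big\lfloor\frac M{2q}\Big\rfloor,\quad F=\Big\lfloor\frac M4\Big\rfloor,\quad \theta=\frac{2F}M,\quad \alpha=\frac{qA-F}{M-2F}.
\]
Since $G\le\sqrt n$, we have $A=\Omega(\sqrt n)$ and $qA=M/2-O(\sqrt n)$. Both $\theta$ and $\alpha$ tend to $1/2$.

Choose $q$ disjoint \emph{rings} of $A$ cells, and number the cells of each ring $0,\dots,A-1$. The other cells form the \emph{plaza} and are numbered $1,\dots,M-qA$. For $1\le g\le q$, let $V_g$ consist of the plaza cells $g,\dots,g+F-1$, and let $\bar V_g$ be the rest of the plaza. For $g'\ne g$, the set $V_g$ meets both $V_{g'}$ and $\bar V_{g'}$.

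Each node independently draws a \emph{profile}. It picks a uniform ring $g$, and becomes a ferry with probability $\theta$ and a resident otherwise.
\begin{itemize}
\item A \textbf{resident} picks a uniform \emph{home} cell in ring $g$. In each slot, independently, it is at home with probability $\alpha$, and otherwise in a uniform cell of $\bar V_g$.
\item A \textbf{ferry} picks a uniform \emph{phase} in $\{0,\dots,LA-1\}$, which advances by one per slot modulo $LA$. The $L$ consecutive slots with $\lfloor\text{phase}/L\rfloor=i$ form a \emph{block}. The ferry tosses a fair coin for each block. On heads it spends the block in cell $i$ of ring $g$, which we call a \emph{visit}. On tails it picks an independent uniform cell of $V_g$ in each slot of the block.
\end{itemize}
Finally, let $J=4n^{17}$ and $H=(3J+1)LA$. In each slot, every node independently redraws its profile and current coin with probability $\eta=1/(2nH)$.

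\begin{lemma}\label{lem:uniform}
The ferry model is of uniform type.
\end{lemma}

Let $S$ be the set of residents of the ring of $r$. Call a cycle of $\varphi$ \emph{clean} if all its nodes are in $S$ and none shares its home with another resident. The profiles are \emph{favorable} for $r$ if the following conditions hold.
\begin{itemize}
\item[C1:] Node $r$ is a ferry, and the phase of every other ferry of its ring is at cyclic distance at least $L$ from its own.
\item[C2:] $|S|\le n/8$, and the network has at least $n/3$ residents.
\item[C3:] There are more than $B_r$ clean cycles.
\end{itemize}

\begin{lemma}\label{lem:fav}
The profiles are favorable for $r$ with probability at least a constant $c_0>0$.
\end{lemma}

Lemmas~\ref{lem:uniform} and~\ref{lem:fav} are proved in Appendix~\ref{app:fav}. The next lemma shows that a favorable relay reaches a state of fast turnover by itself.

\begin{lemma}\label{lem:lock}
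Let $\lambda=1$. Condition on any history up to the end of a slot in which the profiles are favorable for $r$, and on the absence of redraws in the next $H$ slots. Then $r$ delivers at least $JB_r/8$ relay packets in these slots in expectation.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:lock}.\end{IEEEproof}

\section{Performance Analysis}\label{sec:perf}
We now turn these estimates for one relay into bounds for the network.

\subsection{Upper Bounds on Throughput}
\begin{theorem}\label{thm:upper}
In the MANET of Section~\ref{sec:pre}, for every uniform type mobility model and all $\varphi$, $B_s$ and $\lambda$,
\begin{equation}
T\le\frac{4h+2}{M}+64h\kappa\Lambda^2\,\frac{B_rG}{n}=O\Big(\kappa\,\frac{B_rG\ln^3n}{n}\Big), \label{eq:upper}
\end{equation}
where $\kappa$ is given by (\ref{eq:kappa}). In both scenarios we also have
\begin{equation}
T\le\sqrt{B_r/(n-1)}+O(1/n). \label{eq:sqrt}
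\end{equation}
\end{theorem}
\begin{IEEEproof}
We work with the traffic $\psi$. Let $w=\lfloor n/(4\kappa\Lambda^2G)\rfloor$. If $w=0$, the explicit bound in (\ref{eq:upper}) exceeds $1$ and there is nothing to prove. Otherwise let $t$ be a multiple of $w$. Summing Lemma~\ref{lem:window} over relays and windows, and adding direct deliveries, gives
\[
\E N(t)\le\frac{nt}M+\frac{4hB_rnt}{w}+h\,\E Z(t).
\]
Apply Lemma~\ref{lem:void}, move $\E N(t)/2$ to the left, and let $t\to\infty$. This yields $T\le(4h+2)/M+8hB_r/w$. Since $w\ge n/(8\kappa\Lambda^2G)$, we obtain (\ref{eq:upper}).

For (\ref{eq:sqrt}), take a window of any length $w$. A relay holds at most $B_r$ packets at its start. Every other delivery by the relay in the window corresponds to an offer from some $s$ and a call for $\psi(s)$, both in the window. There are at most $w^2/4$ offer-call pairs. Given the schedule, each has this form with probability at most $1/(n-1)$. Hence
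\[
T\le\frac1M+\frac{B_r}w+\frac{w}{4(n-1)},
\]
and we choose $w=\lceil2\sqrt{B_r(n-1)}\rceil$.
\end{IEEEproof}

\begin{remark}
The order in (\ref{eq:sqrt}) is due to Herdtner and Chong \cite{HC}, and we include its short proof to cover the present model. The new estimate is (\ref{eq:upper}). It needs no assumption on how fast the mobility model mixes.
\end{remark}

\subsection{Achievability and the Range of Throughput Capacity}
\begin{theorem}\label{thm:lower}
In the MANET of Section~\ref{sec:pre}, for every $\varphi$ there is a uniform type mobility model under which, without or with feedback,
\begin{equation}
\Ts=\Omega\Big(\frac{B_rG}{n\ln n}\Big). \label{eq:lower}
\end{equation}
The model depends on $\varphi$ and $B_r$ only through $G$.
\end{theorem}
\begin{IEEEproof}
Suppose first that $q\ge L$ in (\ref{eq:Lq}), and use the ferry model. Divide the time after the first slot into epochs of $H$ slots. Just before each epoch, the profiles are favorable for $r$ with probability at least $c_0$. Independently, the epoch has no redraw with probability at least $1-nH\eta=1/2$. By Lemma~\ref{lem:lock} and $H\le4JLA$,
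\[
\Ts\ge\frac{c_0}2\cdot\frac{JB_r}{8H}\ge\frac{c_0B_r}{64LA}\ge\frac{c_0B_rq}{32LM},
\]
which gives (\ref{eq:lower}).

If $q<L$, then $G=O(\ln n)$. We use the i.i.d.\ model, in which every node picks a fresh uniform cell in each slot, and repeat the known computation for it \cite{KK,L1}. In saturation, the lengths of the $n-2$ relay queues of $r$ form an irreducible Markov chain on the nonnegative integer vectors with sum at most $B_r$. Each feasible change of one coordinate by $\pm1$ has probability $p_{sr}/(n-2)$. The stationary law is therefore uniform, and the buffer is not full with probability
\[
\binom{n-3+B_r}{n-2}\Big/\binom{n-2+B_r}{n-2}=\frac{B_r}{n-2+B_r}.
\]
Thus $\Ts$ equals (\ref{eq:known}), which is $\Omega(B_r/n)$, and (\ref{eq:lower}) follows.
\end{IEEEproof}

\begin{corollary}\label{cor:range}
Take infima and suprema over all uniform type mobility models. There are constants $c,C>0$ such that, without feedback, $\inf T_c=p_{sd}$ and
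\[
c\,\frac{B_rG}{n\ln n}\le\sup T_c\le C\,\frac{B_rG\ln^3n}{n}.
\]
The same statements hold for $\Ts$ in both scenarios.
\end{corollary}
\begin{IEEEproof}
We have $T_c\ge\Ts\ge p_{sd}$, and $\kappa=1$ in all the cases considered. The bounds on the supremum thus follow from the two theorems.

For the infimum, let each node jump to a uniform cell with probability $\epsilon>0$ per slot, and stay in place otherwise. This model is of uniform type. A packet enters a relay only when its destination is in another cell, so the relay cannot deliver it before the next jump in the network. Each relay therefore delivers at most $B_r$ packets between consecutive jumps. Hence $T\le p_{sd}+nB_r\epsilon$ for every $\lambda$, and we let $\epsilon\to0$.
\end{IEEEproof}

\begin{remark}
Formula (\ref{eq:known}) is the exact saturation throughput under i.i.d.\ mobility, but it does not extend to the whole uniform type class. It remains an upper bound on $\Ts$, up to polylogarithmic factors, precisely when $G$ is polylogarithmic.
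\end{remark}

\section{Case Studies and Discussions}\label{sec:case}
This section evaluates the results for several traffic patterns. By the \emph{best order} we mean $B_rG/n$, which gives the suprema in Corollary~\ref{cor:range} up to polylogarithmic factors.

\subsection{Traffic Scenarios}
\textbf{Cycles of equal length:} If all cycles have length $k$, then $G=(n/B_r)^{1/k}$ and the best order is $(B_r/n)^{1-1/k}$. With a buffer of constant size, this is $n^{-1/2}$ for pairs, $n^{-2/3}$ for triples and $n^{-3/4}$ for quadruples. Once $k\ge\log_2n$, we have $G\le2$.

\textbf{Pairs versus a single cycle:} The model of Theorem~\ref{thm:lower} does not depend on who is paired with whom. Applying Theorem~\ref{thm:upper} to this same model gives the following.

\begin{corollary}
For even $n$, there is one uniform type mobility model under which, in both scenarios, every pairing of the nodes has $\Ts=\Omega(\sqrt{B_r/n}/\ln n)$ and every single cycle has $\Ts=O(B_r\ln^3n/n)$.
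\end{corollary}

Thus relays that never select their packets can attain the order of \cite{HC} within one logarithm. By (\ref{eq:sqrt}), for paired traffic this also determines $\sup T_c$ with feedback, within a factor $O(\ln n)$.

\textbf{Mixed cycles:} Let $B_r=1$ and fix $0<\xi<1$. If $\Theta(n^\xi)$ nodes are paired and the rest form one cycle, then $G=\Theta(n^{\xi/2})$. A vanishing fraction of paired flows thus permits a polynomial gain in the average throughput.

\textbf{Random traffic:} A uniform permutation has $\E n_k=1$ and is a derangement with probability at least $1/3$. For a uniform derangement and $y\ge2$, Markov's inequality gives
\[
\Pr(G>y)\le\sum_{k\ge2}3y^{-k}\le6/y^2.
\]
The best order for typical traffic is therefore $B_r/n$.

\subsection{Scope of the Results}
The ferry model is an extremal construction, not a description of real motion. Like the i.i.d.\ model it allows long jumps, and its profiles last for a large polynomial time. Our bounds are asymptotic, and do not conflict with the simulations of \cite{LXSJT} for $72$ nodes. With feedback, the factor $\kappa$ grows as $\lambda\to0$. For general traffic we therefore determine the best order of $\Ts$ in that scenario, but not that of $T_c$.

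\section{Conclusion}\label{sec:con}
This paper determined, up to polylogarithmic factors, the best throughput that uniform type mobility can give to buffer-limited two-hop relaying under local scheduling. The result covers the capacity without feedback and the saturation throughput with feedback. For these metrics: 1) the stationary distribution of the locations does not determine the throughput, even in order; 2) the possible gain over i.i.d.\ mobility is set by the short cycles of the traffic; and 3) if all cycles have length at least $\log_2n$, the gain is at most polylogarithmic.

Two questions remain open. One is to find the exact logarithmic factors. The other is whether feedback, combined with a packet generating rate that vanishes with $n$, can yield a polynomial gain for traffic without short cycles.

\appendices

\section{Proof of Lemma~\ref{lem:void}}\label{app:void}
The expected number of overrides in $t$ slots is $ntp_{sd}\le nt/M$. It remains to count the offers from empty source buffers.

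Without feedback, the source buffer of $s$ is served at every nominal Source-to-Relay operation of $s$, whether overridden or not. It is also served at the other overrides of $s$. It thus never holds more packets than the reference queue, so every admission to a relay occurs at an offer. The difference between the two queue lengths starts at zero and increases only at an override, by at most one. It decreases by one at every offer from an empty source buffer. Such offers are therefore no more numerous than overrides, and $\E Z(t)\le2nt/M$.

With feedback, every nominal Source-to-Relay operation is an offer, so the first assertion is immediate. A source buffer is initially empty for $1/\lambda$ slots in expectation. After a departure empties it, the number of further consecutive slots that it begins empty has conditional mean $(1-\lambda)/\lambda$. No packet is lost after leaving its source, so there are at most $N(t)+nB_r$ departures from sources. The expected number of offers from empty buffers is thus at most
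\[
\frac n\lambda+\frac{1-\lambda}{\lambda}\big(\E N(t)+nB_r\big).
\]
Each has charge $1/\kappa\le1$, and $(1-\lambda)/(\lambda\kappa)\le1/(2h)$. The bound follows.

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}
We use the classical device of regarding the free places as one more queue, the \emph{vacancy queue}. All queues together then always hold $B_r$ items. A used call for $v$ moves an item from the queue for $v$ to the vacancy queue. A used offer from $s$ moves an item from the vacancy queue to the queue for $\varphi(s)$. The service opportunities of the vacancy queue are the offers, and those of the queue for $v$ are the calls for $v$. Put $\kappa'=\kappa$ for the vacancy queue and $\kappa'=1$ for the others.

For each queue, cut the window at every slot boundary at which that queue is empty, and call the pieces \emph{runs}. Consider a run with $a\ge1$ arrivals, $b$ departures and $z$ void service opportunities. Let
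\[
D=\max\{a,b\}+z/\kappa'.
\]
For every arrival and every departure in this run, set the entry of $P$ from the arrival to the departure to $1/D$. All other entries are zero.

Each used event is an arrival in exactly one run and a departure in exactly one run. The row and column sums are therefore of the form $b/D$ and $a/D$, or zero, and so are at most $1$. The deficits of the arrivals in a run add up to
\[
a(1-b/D)\le D-b=(a-b)^++z/\kappa'.
\]
A queue is empty at the end of each run except possibly its last, so $a\le b$ in those runs. In the last run, $a-b$ is at most the final queue length. Summing over all runs and queues proves 1).

In a run containing an arrival and a departure, every service opportunity finds the queue nonempty, and so is used or void. The rank of the departure relative to the arrival is thus at most $b+z\le\kappa'D$. Moreover, an offer from $s$ and a call for $v$ can be an arrival and a departure of the same relay queue only if $\varphi(s)=v$. This proves 2).

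\section{Proof of Lemma~\ref{lem:window}}\label{app:window}
A \emph{walk} of length $l$ is a sequence $(e_0,f_1,e_1,\dots,f_l,e_l)$ of events, in any time order, where $e_i$ is a call for a node $v_i$ and $f_i$ is an offer from a node $s_i$. Its \emph{weight} is
\[
\prod_{i=1}^lP(e_{i-1},f_i)P(f_i,e_i),
\]
and its \emph{arcs} are $s_i\to v_i$ for $1\le i\le l$. A walk of positive weight has $\psi(s_i)=v_i$ for all these $i$. We bound the total weight $W$ of the walks of length $h$ from both sides.

\emph{Step 1: Lower bound.} Put unit mass on each used call, and apply $P$ a total of $2h$ times. The mass on any event stays at most $1$, because the column sums are at most $1$. The mass alternates between used calls and used offers. By Lemma~\ref{lem:matrix}, each pair of steps therefore loses at most $B_r+Z$, and
\begin{equation}
W\ge U-h(B_r+Z). \label{eq:Wlow}
\end{equation}

\emph{Step 2: Classification of walks.} Consider walks in which $s_1,\dots,s_l$ are distinct and $v_1,\dots,v_l$ are distinct. Their arcs form vertex-disjoint directed paths and cycles. Call such a walk
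\begin{itemize}
\item \emph{open} if its arcs contain no cycle;
\item \emph{closing} if its first $l-1$ arcs contain no cycle and its last arc completes one;
\item \emph{returning} if it is open and $v_l=v_0$.
\end{itemize}
Let $W^o_l$, $W^c_l$ and $W^r_l$ be the total weights of these three kinds at length $l$.

Take a walk of length $h$ and positive weight that is not open. Let $l$ be the length of its shortest prefix that is not open. If $v_l\notin\{v_1,\dots,v_{l-1}\}$, then $s_l$ is also new, and the prefix is closing. Otherwise $v_l=v_i$ and $s_l=s_i$ for some $1\le i<l$. The portion from $e_i$ to $e_l$ then has the same arcs as steps $i,\dots,l-1$, so it is returning.

Summing over the steps before and after the identified portion contributes a factor at most $1$, by the bounds on column and row sums. The portion has at most $h$ possible positions. Hence
\begin{equation}
W\le W^o_h+\sum_{l=1}^hW^c_l+h\sum_{l=1}^hW^r_l. \label{eq:Wup}
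\end{equation}

\emph{Step 3: Probability of a set of arcs.} Condition on the schedule, which is independent of $\sigma$. Fix an open or closing walk of length $l\le h$ whose arcs form $p$ paths and at most one cycle. The arcs cover $l+p\le2l\le n/4$ nodes. The restriction of $\sigma$ to these nodes is uniform among at least $(3n/4)^{l+p}$ injections.

All the arcs belong to $\psi$ only if $\sigma$ maps them to arcs of $\varphi$. Such a map is determined by the image of one node in each component. There are at most $n$ choices for a path, and $n_k$ choices for a cycle of length $k$, where $n_1=0$. Note that $(4/3)^{2l}\le2^l$, and that $n_k\le B_rG^l$ for $k\le l$. The probability that all the arcs belong to $\psi$ is therefore at most $(2/n)^l$ for an open walk, and at most $B_rG^l(2/n)^l$ for a closing walk.

\emph{Step 4: Summation.} We bound the weights by part 2) of Lemma~\ref{lem:matrix}, in which the ranks depend only on the schedule. Given $e_{i-1}$, each rank is taken by at most two offers, one earlier and one later. Thus
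\[
\sum_{f_i}\frac{\kappa}{\rho(e_{i-1},f_i)}\le\kappa\Lambda.
\]
Likewise, given $f_i$ and $v_i$, the sum of $1/\rho(f_i,e_i)$ over the calls $e_i$ for $v_i$ is at most $\Lambda$.

There are at most $w$ choices for $e_0$ and at most $w$ for each $v_i$ with $i\ge1$. In a returning walk, however, $v_l$ must equal $v_0$. In a closing walk, $v_l$ must be the first node of the maximal path of earlier arcs that ends at $s_l$. Each of these two kinds therefore saves a factor $w$. With $x=2\kappa\Lambda^2w/n\le1/(2G)$, we obtain
\begin{align*}
\E W^o_h&\le wx^h\le n2^{-h}\le1,\\
\E W^c_l&\le B_r(Gx)^l\le B_r2^{-l},\\
\E W^r_l&\le x^l\le2^{-l}.
\end{align*}
Now (\ref{eq:Wlow}) and (\ref{eq:Wup}) give
\[
\E U\le h(B_r+\E Z)+1+B_r+h\le4hB_r+h\,\E Z.
\]

\section{Proofs of Lemmas~\ref{lem:uniform} and~\ref{lem:fav}}\label{app:fav}
\emph{Lemma~\ref{lem:uniform}.} The profile of a node, together with its current coin if it is a ferry, is a finite Markov chain. Its initial law is preserved both by the advance of the phase and by redraws. The redraws make all transition probabilities positive, so the chain is stationary and mixing. The location is a function of this state and of independent noise that is i.i.d.\ over slots. It is therefore stationary and ergodic.

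Given the ring $g$, each cell of $V_g$ has probability $\theta/(2F)=1/M$. Each cell of $\bar V_g$ has probability
\[
\frac{(1-\theta)(1-\alpha)}{M-qA-F}=\frac1M.
\]
After averaging over $g$, the $qA$ ring cells share the remaining probability $qA/M$ equally. Different nodes move independently by construction.

\emph{Lemma~\ref{lem:fav}.} Given that $r$ is a ferry with a specified ring and phase, another node violates C1 with probability
\[
\gamma=\frac{\theta(2L-1)}{qLA}\le\frac1{qA}=O(1/n).
\]
Hence C1 has probability $\theta(1-\gamma)^{n-1}=\Omega(1)$.

Condition on C1 and on the profile of $r$. The other profiles remain independent and identically distributed. Each is that of a resident with a prescribed home with probability
\[
\beta=\frac{1-\theta}{qA(1-\gamma)}=\frac{1+o(1)}M.
\]
The number of residents is binomial with mean $(1/2+o(1))n$, and $\E|S|=O(n/q)=o(n)$. So C2 holds with probability $1-o(1)$.

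Choose $k\ge2$ with $n_k=B_rG^k$. Since $G\ge12$, we have $k\le\ln n$ and $n_k\ge2k$. For $i\le2k$ specified nodes other than $r$, the probability that all are in $S$ with unshared homes is
\[
\frac{A!}{(A-i)!}\,\beta^i(1-i\beta)^{n-1-i}=(1+o(1))\,y^i,
\]
where $y=A\beta e^{-n\beta}$. The error is uniform because $k^2/A\to0$. Moreover, $y=(1+o(1))e^{-d}/(2q)\ge5/G$.

Let $X$ count the clean $k$-cycles. At least $n_k/(2k)$ of the $k$-cycles avoid $r$, so the case $i=k$ gives
\[
\E X\ge(1-o(1))\,B_r\frac{5^k}{2k}\ge6B_r.
\]
The case $i=2k$ gives $\operatorname{Var}X\le\E X+o((\E X)^2)$. By Chebyshev's inequality,
\[
\Pr(X\le B_r)\le\frac{36}{25}\cdot\frac16+o(1).
\]
Thus C2 and C3 both hold with conditional probability at least $1/2$.

\section{Proof of Lemma~\ref{lem:lock}}\label{app:lock}
All source buffers and reference queues begin each slot nonempty, so an event is void only if it is overridden. A \emph{tour} consists of $LA$ consecutive slots starting at phase $0$ of $r$, and a \emph{frame} consists of three consecutive tours. The $H$ slots contain $J$ consecutive frames. Probabilities within a frame are conditioned on the history before it.

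Condition C1 and the disjointness of $V_g$ and $\bar V_g$ give two facts.
\begin{itemize}
\item[M1:] During a visit, $r$ meets only residents whose home is the visited cell.
\item[M2:] Relay $r$ meets a node of $S$ only while visiting its home.
\end{itemize}

\emph{Step 1: Clean cycles stay occupied.} Call a clean cycle \emph{occupied} if $r$ holds a packet for one of its nodes. Let $\mathcal E$ be the following event: every visit in the frame to the home of a node $j$ of a clean cycle has a call for $j$ in its first half and an offer from $j$ in its second half.

These calls and offers are nonvoid, since only $r$ and $j$ are present and $r$ is not on the cycle of $j$. Each kind has probability $\alpha/4\ge1/10$ per slot, independently over slots. Therefore
\[
\Pr(\mathcal E^c)\le6Ae^{-L/20}\le6An^{-20}=:\delta.
\]

Suppose that $\mathcal E$ holds and that a block begins with a packet for such a node $j$. Unless the block is a visit to the home of $j$, the packet stays, by M2. In such a visit, the first call is used, and so is the first offer after it. That offer brings a packet for $\varphi(j)$, which stays until the block ends, by M2.

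Thus, on $\mathcal E$, a clean cycle occupied at a block boundary is occupied at all later block boundaries of the frame. In the same way, if a visit to the home of $j$ begins with a vacancy, it ends with the cycle of $j$ occupied.

\emph{Step 2: Productive frames.} For $j\in S$, let $Q_j$ be the number of packets for $j$ at the start of the frame. Let $Y_j$ be distributed as the number of nonvoid calls for $j$ in the first $L-1$ slots of a visit to its home. By M1, this law depends only on the profiles.

Call the frame \emph{productive} if, at its start, the buffer is full, all its packets are for nodes of $S$, and $\Pr(Y_j\ge Q_j)\ge1/2$ for every $j\in S$. Each home is visited in the first tour with probability $1/2$. A productive frame therefore has at least $\sum_jQ_j/4=B_r/4$ deliveries in expectation.

\emph{Step 3: Other frames can occupy a new cycle.} Suppose that the frame is not productive. By C3, some clean cycle is unoccupied at its start. Fix a node $j^*$ on that cycle. We show that, with probability at least $n^{-16}$, relay $r$ begins a visit to the home of $j^*$ with a vacancy.

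By C2, there is a resident $s\notin S$ with $\varphi(s)\notin S\cup\{r\}$. Given all the coins of the ferries, the locations and nominal operations are independent over slots. Each of the following events then has probability at least $n^{-5}$ in any eligible slot:
\begin{enumerate}
\item[(i)] a nonvoid offer from $s$, when $r$ is in the plaza;
\item[(ii)] a nonvoid call for a given $u\notin S\cup\{r,\varphi(r)\}$, when $r$ is in the plaza and $u$ is either a resident or a ferry in the plaza;
\item[(iii)] a nonvoid call for a given $j\in S\setminus\{\varphi(r)\}$, when $r$ visits its home.
\end{enumerate}
Indeed, in each case there is a cell that the two nodes occupy together with probability $\Omega(M^{-2})$. For (i) and (ii), this uses the intersections of the sets $V_g$ and $\bar V_g$. The transmitter's destination is a third node, which is independently absent from that cell with probability at least $1/3$. The required nominal operation is then drawn with probability at least $1/(2n^2)$.

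Number the slots of the frame from $1$. We first arrange that, at the end of a slot $t_1\le LA+1$, the buffer holds a packet for a node $u\notin S$. Both $t_1$ and $u$ are determined by the state at the start of the frame.
\begin{itemize}
\item If such a packet is already present, take $t_1=0$.
\item Otherwise, if there is a vacancy, require that $r$ spend the first block in the plaza and that (i) occur in slot $t_1=1$. Take $u=\varphi(s)$.
\item Otherwise, some $j\in S$ has $\Pr(Y_j<Q_j)>1/2$. Then $Q_j\ge1$, so $j\ne\varphi(r)$. Require a visit to its home in the first tour, with fewer than $Q_j$ nonvoid calls for $j$ in the first $L-1$ slots and with (iii) in the last slot. This leaves a vacancy. Require that the next block be spent in the plaza, with (i) in its first slot $t_1$. Take $u=\varphi(s)$.
\end{itemize}
Since $r$ holds a relay packet for $u$, we have $u\notin\{r,\varphi(r)\}$.

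Next, require that $r$ visit the home of $j^*$ in the third tour and spend the preceding block in the plaza. Let $t_2$ be the last slot of that plaza block. If $u$ is a ferry, require that it be in the plaza in slot $t_2$. Finally, require that $r$ and $u$ do not meet strictly between $t_1$ and $t_2$, and that (ii) occur in slot $t_2$. The visit then begins with a vacancy.

These requirements fix at most five distinct coins, all tossed during the frame. Given all coins, the remaining requirements concern disjoint sets of slots. By M1, nodes $r$ and $u$ meet in any one slot with probability at most $1/F$. Since $q\ge L$, the frame has $3LA\le3M/2$ slots, and $(1-1/F)^{3M/2}\ge e^{-7}$. All the requirements thus hold with probability at least
\[
2^{-5}\cdot\tfrac12\cdot e^{-7}\,(n^{-5})^3\ge n^{-16}.
\]

\emph{Step 4: Counting productive frames.} Let $K\in\{0,\dots,B_r\}$ be the number of occupied clean cycles at the start of a frame. On $\mathcal E$, it does not decrease over the frame. It increases if the requirements of Step 3 hold as well. Off $\mathcal E$, it decreases by at most $B_r$. Its conditional expected increment is therefore at least
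\[
n^{-16}\,\mathbf 1\{\text{frame not productive}\}-(B_r+1)\delta,
\]
and $(B_r+1)\delta\le n^{-16}/4$.

The total increment over the $J$ frames is at most $B_r$. Hence the expected number of frames that are not productive is at most $J/4+B_rn^{16}\le J/2$. By Step 2, the expected number of deliveries is at least $(J/2)(B_r/4)=JB_r/8$.

\end{document}
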